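# A Coin-Tossing Proof of the Probability that Linear Programming Recovers a ±1 Solution of Generic Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $m\times n$ matrix, $m\le n$, in which every $m$ columns are linearly independent. Mangasarian and Recht determined the fraction of vectors $x\in\{-1,1\}^n$ that $\ell_\infty$ minimization recovers from $Ax$: it is the probability of at most $m-1$ heads in $n-1$ fair coin tosses. We give a short, self-contained proof. Random sign constraints are exchanged, one coordinate at a time, for random deletions of columns, after which it remains only to count the surviving columns. The proof needs no duality, hyperplane arrangement or recurrence. The same exchange also yields their necessary and sufficient condition for recovery, which holds for every real matrix.

**Keywords:** unique integer solution, linear programming, Wendel's theorem, coin tossing

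## 1. Introduction

Our subject is the integer problem

$$Ax=d,\qquad x\in\{-1,1\}^n, \tag{1}$$

with data $A\in R^{m\times n}$ and $d\in R^m$, together with its linear programming relaxation

$$\min_{y,\delta}\ \delta\quad\text{s.t.}\quad Ay=d,\quad -\delta e\le y\le\delta e, \tag{2}$$

where $e$ is the vector of ones. Thus (2) minimizes $\|y\|_\infty$ over the solutions of $Ay=d$. Call a sign vector $x\in\{-1,1\}^n$ *recovered* if it is the unique minimizer when $d=Ax$. All sign vectors have norm 1. So if $x$ solves (1), then (2) has a unique minimizer that is a sign vector exactly when $x$ is recovered, and in that case (1) has no other solution.

Mangasarian and Recht [12] proved that $x$ is recovered if and only if $\operatorname{diag}(x)A^Tr>0$ for some $r$. They deduced that, when $m\le n$ and every $m$ columns of $A$ are linearly independent, the fraction of sign vectors recovered is

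$$p_{m,n}=2^{-n+1}\sum_{i=0}^{m-1}\binom{n-1}{i}. \tag{3}$$

Their argument invokes a uniqueness theorem for linear programs [11], Gordan's theorem of the alternative, and Wendel's theorem on random points in a hemisphere [14]. Donoho and Tanner [4] work with a basis of the null space instead, but also take the count from Wendel's theorem. That theorem is usually proved by Schläfli's recurrence for the regions of a hyperplane arrangement [3, 14]. Other proofs use characteristic polynomials [8] or, recently, a continuous deformation of the matrix [7].

We replace all of these tools by one fact: a convex set meets as many closed orthants as coordinate subspaces. We do not claim this fact as new. It can be deduced from the theory of lopsided sets, which Lawrence [10] introduced to study the orthants met by a convex set and whose counting properties appear in [1, 2]. Gärtner and Welzl [5] relate such counts to arrangements, and Kozma and Moran [9] prove a version for network flows. Our proof of it borrows the one-at-a-time exchange used by McDiarmid [13] to compare directed and undirected percolation. Our contribution is the resulting direct proof of the theorems of [12], in which the coin tosses of (3) appear explicitly.

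Section 2 proves the counting identity and the condition for recovery. Section 3 derives (3) from the identity. Section 4 gives an example, and Section 5 compares the proof with earlier ones.

Our notation is as follows. The columns of $A$ are $a_1,\dots,a_n$, its null space is $\ker A$, and $N=\{1,\dots,n\}$. Vector inequalities hold componentwise. The *support* of a vector is the set of indices of its nonzero components. For a sign vector $x$ and a set $S\subseteq N$, the associated closed orthant and coordinate subspace are

$$O_x=\{z\in R^n: x_iz_i\ge0\ \text{for all } i\},\qquad E_S=\{z\in R^n: z_i=0\ \text{for all } i\notin S\}. \tag{4}$$

## 2. Orthants, Coordinate Subspaces and Uniqueness of the Solution

We begin with a standard reformulation, which is also used in [4]:

$$x\ \text{is recovered}\iff \ker A\cap O_x=\{0\}. \tag{5}$$

Indeed, $x$ fails to be recovered exactly when $x-z\in[-1,1]^n$ for some nonzero $z\in\ker A$. Any such $z$ lies in $O_x$. Conversely, if $z\in O_x$, then $x-tz\in[-1,1]^n$ for small $t>0$.

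We therefore need to count orthants, and the following identity is our only tool.

**Theorem 1. Orthants and Coordinate Subspaces.** *For every convex set $K\subseteq R^n$, the number of sign vectors $x$ such that $K$ meets $O_x$ equals the number of sets $S\subseteq N$ such that $K$ meets $E_S$.*

**Proof:** Toss $n$ independent fair coins, and let coin $i$ constrain $z_i$ by one of two rules:

| | heads | tails |
|---|---|---|
| sign rule | $z_i\ge0$ | $z_i\le0$ |
| deletion rule | $z_i$ free | $z_i=0$ |

Consider the probability that some $z\in K$ satisfies all $n$ constraints. If every coordinate uses the sign rule, it is $2^{-n}$ times the first number. If every coordinate uses the deletion rule, it is $2^{-n}$ times the second. So it suffices to show that changing the rule at a single coordinate $i$ preserves the probability, whatever rules the other coordinates use.

Fix the other coins, and let $I$ be the set of values of $z_i$ at the points of $K$ that satisfy the other $n-1$ constraints. By convexity, $I$ is an interval. If $I$ is empty, neither outcome of coin $i$ is feasible. If $0\in I$, both are. Otherwise $I$ lies strictly on one side of $0$, and exactly one outcome is feasible. All three statements hold under either rule. ∎

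The proof of (3) needs only (5) and Theorem 1. Before giving it, we show that they also yield the condition of [12, Proposition 2].

**Proposition 2. Condition for Recovery.** *Let $A$ be any real $m\times n$ matrix, let $x\in\{-1,1\}^n$, and put $D=\operatorname{diag}(x)$. Then $x$ is recovered if and only if some $r\in R^m$ satisfies*

$$DA^Tr>0. \tag{6}$$

**Proof:** If $z\in\ker A$ and $w=A^Tr$ lie in a common orthant, the products $z_iw_i$ are nonnegative and sum to $r^TAz=0$. Hence

$$z_iw_i=0\quad\text{for all } i. \tag{7}$$

So (6) forces $\ker A\cap O_x=\{0\}$, and $x$ is recovered.

Conversely, let $x$ be recovered. Fix $j\in N$ and define the convex sets

$$K=\{z\in\ker A: z_j=x_j\},\qquad L=\{A^Tr: r\in R^m,\ a_j^Tr=x_j\}.$$

Take any $S\subseteq N\setminus\{j\}$. If $a_j$ lies in the span of the columns indexed by $S$, then $K$ meets $E_{S\cup\{j\}}$. If it does not, some $r$ is orthogonal to those columns but not to $a_j$, so $L$ meets $E_{N\setminus S}$. By Theorem 1, the numbers of orthants met by $K$ and by $L$ therefore sum to at least $2^{n-1}$.

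These two sets can meet only the $2^{n-1}$ orthants $O_y$ with $y_j=x_j$, and by (7) no orthant meets both. Thus each of these orthants meets one of them. By (5), $O_x$ misses $K$, so it contains a point $A^Tr^{(j)}$ of $L$. The vector $DA^Tr^{(j)}$ is nonnegative and has $j$-th component 1. Hence $r=\sum_j r^{(j)}$ satisfies (6). ∎

## 3. Probability that the Linear Program (2) Recovers a Solution of (1)

From now on $1\le m\le n$. We say that $A$ is in *general position* if every $m$ of its columns are linearly independent. A random matrix is *sign symmetric* if negating any fixed set of its columns leaves its distribution unchanged. This holds, for example, when the columns are independent and each is symmetric about the origin.

**Theorem 3. Probability of Recovery.**

*(i) If $A$ is in general position, exactly $2^np_{m,n}$ sign vectors are recovered.*

*(ii) Let $A$ be random and in general position with probability 1. Suppose either that $x$ is a uniformly random sign vector independent of $A$, or that $x$ is a fixed sign vector and $A$ is sign symmetric. Then $x$ is recovered with probability exactly $p_{m,n}$.*

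**Proof:** (i) We apply Theorem 1 to

$$K=\{z\in\ker A: z_n>0\}.$$

Any $m$ columns form a basis of $R^m$. So every nonzero vector of $\ker A$ has more than $m$ nonzero components, and $a_n$ is a linear combination of any $m$ other columns. Hence

$$K\ \text{meets}\ E_S\iff n\in S\ \text{and}\ |S|>m. \tag{8}$$

For orthants we have

$$K\ \text{meets}\ O_x\iff x_n=1\ \text{and}\ x\ \text{is not recovered}. \tag{9}$$

The forward implication follows from (5). For the converse, take a nonzero $z\in\ker A\cap O_x$, with support $S$. Then $|S|>m$, so (8) gives a point $u\in K\cap E_{S\cup\{n\}}$. For large $t$, the vector $u+tz$ has the signs of $x$ on $S$, is positive at $n$, and vanishes elsewhere. It therefore lies in $K\cap O_x$.

By Theorem 1, the unrecovered sign vectors with $x_n=1$ are as numerous as the subsets of $\{1,\dots,n-1\}$ with at least $m$ elements. The remaining $\sum_{i=0}^{m-1}\binom{n-1}{i}$ sign vectors with $x_n=1$ are recovered. The symmetry $x\mapsto-x$ doubles this count to $2^np_{m,n}$.

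(ii) By (i), the average over all $x$ of the probability that $x$ is recovered is $p_{m,n}$. This settles the first case. By (5), $x$ is recovered for $A$ exactly when $e$ is recovered for $A\operatorname{diag}(x)$. Under sign symmetry the probability is therefore the same for every $x$, and so it equals the average. ∎

Sign symmetry is the sense in which the symmetry assumption of [12] must be read, and it is also the hypothesis of Wendel's theorem as stated in [7]. Symmetry of each column separately is not enough: for the $1\times2$ matrix $A=(g\ \ g)$ with $g$ standard normal, $e$ is recovered with probability 1, whereas $p_{1,2}=1/2$.

The transition at $m/n=1/2$ now follows from the usual binomial estimate [6], which we include for completeness. Let $k=n-1\ge1$ and $\gamma=(m-1)/k$, and let $H$ be the number of heads in $k$ fair tosses. Then $p_{m,n}=\Pr(H\le\gamma k)$, and

$$\mathbb E\exp\big(t(H-k/2)\big)=\cosh(t/2)^k\le\exp(kt^2/8).$$

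Markov's inequality with $t=4(\gamma-1/2)$ gives

$$\begin{aligned}
p_{m,n}&\ge1-\exp\big(-2(\gamma-1/2)^2(n-1)\big)&&\text{if }\gamma>1/2,\\
p_{m,n}&\le\exp\big(-2(\gamma-1/2)^2(n-1)\big)&&\text{if }\gamma<1/2.
\end{aligned} \tag{10}$$

## 4. A Worked Example

Take $m=2$, $n=4$ and

$$A=\begin{pmatrix}1&1&1&1\\1&2&3&4\end{pmatrix}.$$

The set $K$ of Section 3 contains $(2,-3,0,1)$, $(1,0,-3,2)$ and $(0,1,-2,1)$. It meets exactly four coordinate subspaces, indexed by $\{1,2,4\}$, $\{1,3,4\}$, $\{2,3,4\}$ and $\{1,2,3,4\}$. These correspond to the four ways of getting at least two heads in three tosses.

The three listed points already show that $K$ meets the orthants

$$(+,-,+,+),\quad(+,-,-,+),\quad(+,+,-,+),\quad(-,+,-,+),$$

so by Theorem 1 it meets no others. The remaining four sign vectors with $x_4=1$ are recovered, in agreement with $p_{2,4}=1/2$. They are the ones with at most one sign change. Proposition 2 confirms this, since $(A^Tr)_i=r_1+ir_2$.

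## 5. Conclusion and Outlook

The shortest earlier route to (3) that we know has four steps:

1. Convert recovery into a question about the regions of a hyperplane arrangement, through Gordan's theorem or a basis of the null space.
2. Check that restricting the arrangement to one of its hyperplanes preserves general position.
3. Match the regions of the restriction with the regions split by that hyperplane, which gives a recurrence in $m$ and $n$.
4. Solve the recurrence from its boundary values.

Our proof shares one elementary fact with the third step: a convex set with points on both sides of a hyperplane meets it. We use this fact only for an interval on the real line. The matrix and the dimension never change, general position enters only through the linear algebra behind (8), and the binomial sum arises directly as a number of subsets.

For Proposition 2 the gain is smaller. Given (5), that proposition is Gordan's theorem, which also has a short classical proof by separation. The point of our derivation is that it requires no second tool.

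Theorem 1 also applies without general position. For any real $A$ and any $j$, take $K=\{z\in\ker A:z_j>0\}$. The argument for (5) and the symmetry $x\mapsto-x$ then show that the following two events have the same probability:

- For a uniformly random sign vector $x$, some $y\in[-1,1]^n$ with $Ay=Ax$ has $y_j\ne x_j$.
- The column $a_j$ lies in the span of a uniformly random subset of the other columns.

This may help in studying sparse or structured matrices, for which (3) need not hold.
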